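# Three Is the Critical Network Dimension for Accelerated Nonconvex–Strongly-Concave Minimax Optimization with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic nonconvex–strongly-concave minimax optimization over a connected network of $K$ agents. All agents sample from the same distribution, and each evaluates one gradient per communication round. The gradients are mean-square $L$-Lipschitz with variance at most $\sigma^2$, and concavity is assumed only for the expected cost. We show that the volume growth of the network determines the optimal exponent of the condition number $\kappa$. Suppose that balls of radius $t$ contain on the order of $\min\{t^d,K\}$ agents. For $1<d<3$, large $\kappa$, small $\varepsilon$ and initial gap $\Delta$, the worst-case number of rounds needed to find an $\varepsilon$-stationary point of the primal function is

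$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big(\kappa^{2/(d+1)}+\frac{\kappa^{3/2}\sigma}{K\varepsilon}\Big)\Big).$$

For $d=1$ the formula holds up to a polylogarithmic factor. For $d\ge3$ its first term becomes $\kappa^{1/2+o(1)}$. The optimal exponent is therefore $1$ on rings, $2/3$ on planar grids, and $1/2$ from dimension three onward. The lower bounds hold in high parameter dimension for all randomized algorithms with unrestricted messages. The upper bounds come from a nested accelerated method in which worse-conditioned subproblems draw samples from larger neighborhoods. If every sample loss is also smooth and concave in the maximization variable, the same method attains the exponent $1/2$ on every connected graph, up to subpolynomial and logarithmic factors.

## I. Introduction

Adversarial training, robust learning and fair classification lead to minimax problems whose gradients are sampled by many machines. We consider

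$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\ J(x,y)=\mathbb E_\xi\,Q(x,y;\xi),\tag{1}$$

where $J$ is $L$-smooth, possibly nonconvex in $x$, and $\nu$-strongly concave in $y$. Its condition number is $\kappa=L/\nu$. The $K$ agents occupy the vertices of a connected undirected graph and receive independent samples from a common distribution. In one round, each agent evaluates one sample gradient and then exchanges messages with its neighbors.

Cai, Alghunaim and Sayed [1] proposed the DAMA framework, which combines variance-reduced estimators with decentralized strategies and also covers heterogeneous data and Polyak–Łojasiewicz (PL) costs. Its best online guarantee has leading terms

$$\frac{\kappa^3\varepsilon^{-3}}{K}+\frac{\kappa^2\varepsilon^{-2}}{(1-\lambda)^2},$$

where $1-\lambda$ is the spectral gap. Adding agents reduces the first term, so the second term limits what a large network can do. The authors of [1] regard the spectral gap as external to the optimization problem and expect sharper bounds. With exact gradients, a single machine needs only about $\sqrt\kappa\,\varepsilon^{-2}$ steps [4], [5]. This raises a first question.

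***Q1: Can a sparse network of agents with noisy gradients attain the accelerated rate $\sqrt\kappa\,\varepsilon^{-2}$?***

On a ring it cannot, even with identically distributed data and arbitrarily many agents. On a three-dimensional grid it can, up to a factor $\kappa^{o(1)}$. Both networks have vanishing spectral gaps, which leads to a second question.

***Q2: Which property of the network determines the dependence on $\kappa$?***

The answer is volume growth, and the following count gives the intuition. A subproblem with condition number $k$ takes about $\sqrt k$ accelerated steps. Resolving its curvature through the noise takes about $k^2$ samples. A network of dimension $d$ delivers about $t^{d+1}$ samples to one agent in $t$ rounds. The samples arrive in time only if $(\sqrt k)^{d+1}\gtrsim k^2$, that is, if $d\ge3$.

### A. Related works

Decentralized variance-reduced minimax methods include DM-HSGD [2], DREAM [3] and DAMA [1]. Their round bounds depend on the spectral gap and are at least quadratic in $\kappa$.

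On one machine with exact gradients, the optimal dependence on $\kappa$ is $\sqrt\kappa$ under strong concavity, up to logarithms [4]–[7]. For deterministic methods under the PL condition it is $\kappa$ [8], [9]. Recent single-machine results for variance-reduced methods include the lower bounds in [10], [11], the finite-sum results in [12], and the algorithm in [13]. We derive our term proportional to $1/K$ in full, but claim no priority for it. Our subject is the term that remains as $K$ grows.

The closest work on networks is by Tyurin and Richtárik [14]. They characterize homogeneous minimization under bounded variance, up to a logarithm, by the time needed to collect one minibatch at a pivot agent. We use their collection procedure, at many batch sizes. Vogels, Hendrikx and Jaggi [15] explain decentralized SGD through effective neighborhoods. Patel et al. [16] study variance reduction with intermittent communication. To our knowledge, no earlier work shows that the network changes the optimal exponent of $\kappa$ in (1).

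Our algorithm applies Catalyst acceleration [17] recursively. The different sample costs of accelerating convex and nonconvex components are known from finite sums [18], [19]. Nested and binary-tree gradient estimators appear in [20], [21]. Our lower bounds use the chains and soft normalization of [22], the noise gates of [23], the dual chains of [5], [6], and the flat links of [24]. Spreading a hidden direction over many samples is related to the dense hiding of [25].

### B. Main contributions

All statements below assume identically distributed data and small $\varepsilon$. The lower bounds also assume that $\kappa$ exceeds an absolute constant.

- We prove a lower bound on every connected graph. Besides the exact-gradient cost and the total sampling cost, an algorithm must pay $L\Delta/\varepsilon^2$ times the time needed to bring $\kappa^2$ samples to one agent.
- We give an algorithm that matches this bound up to constants on networks of dimension $1<d<3$. It is within a polylogarithmic factor for $d=1$, and within $\kappa^{o(1)}$ on networks of at least cubic growth.
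- We trace the obstruction to samples that are not individually concave. With smooth concave samples, the exponent $1/2$ is attainable on every connected graph.

**Table I.** Number of rounds, with $L,\Delta,\sigma$ fixed and logarithms omitted. The first three methods allow heterogeneous data. DAMA also allows PL costs and measures game stationarity. The last three rows are matching upper and lower bounds, in the sense of Theorem 3, for i.i.d. data and strongly concave costs.

| Method | Network | Rounds |
|---|---|---|
| DM-HSGD [2] | connected | $\kappa^3\varepsilon^{-3}/(K(1-\lambda)^2)$ (leading term) |
| DREAM [3] | connected | $\kappa^3\varepsilon^{-3}/K+\kappa^2\varepsilon^{-2}/\sqrt{1-\lambda}$ |
| DAMA, STORM+ED [1] | connected | $\kappa^3\varepsilon^{-3}/K+\kappa^2\varepsilon^{-2}/(1-\lambda)^2$ (leading terms) |
| This work | line, ring | $\kappa^{3/2}\varepsilon^{-3}/K+\kappa\,\varepsilon^{-2}$ |
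| This work | square grid or torus | $\kappa^{3/2}\varepsilon^{-3}/K+\kappa^{2/3}\varepsilon^{-2}$ |
| This work | cubic grid, hypercube, expander, complete graph | $\kappa^{3/2}\varepsilon^{-3}/K+\kappa^{1/2+o(1)}\varepsilon^{-2}$ |

**Notation.** We write $z=(x,y)$, $P(x)=\max_yJ(x,y)$, $P^\star=\inf P$ and $t_+=\max\{t,0\}$. For a real random variable $X$, set $[\![X]\!]=(\mathbb EX^2)^{1/2}$. The constants in $C$, $c$, $\lesssim$ and $\asymp$ depend at most on the growth parameters $d,c_G,C_G$ defined below. For $\theta>0$, we use the dual pair of norms

$$\|z\|_\theta^2=\|x\|^2+\theta\|y\|^2,\qquad \|z\|_{\theta*}^2=\|x\|^2+\|y\|^2/\theta.$$

## II. Algorithm development

In this section we divide $Q$ by $L$, so that $L=1$ and $\nu=1/\kappa$. The algorithm has a level ratio $R\ge2$ and a batch exponent $\beta$. We take $\beta=2$ in general and $\beta=1$ when the samples are smooth and concave in $y$.

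### A. Collecting samples from a neighborhood

Let $V_k(t)$ be the number of agents at distance less than $t$ from agent $k$. Define the collection time

$$\tau_k(b)=\min\{t\in\{1,2,\dots\}:\ tV_k(t)\ge b\}.\tag{2}$$

It is nondecreasing and satisfies $\tau_k(ab)\le\lceil a\rceil\tau_k(b)$ for $a>0$.

Fix a root $o$ and write $\tau=\tau_o$. The root uses the network through two operations, each based on at least $b$ fresh samples:

- $\mathrm{Grad}(z,b)$ returns the sample average of $\nabla Q(z;\xi)$.
- $\mathrm{Diff}(z,z',b)$ returns the sample average of $\nabla Q(z;\xi)-\nabla Q(z';\xi)$.

To perform either one, the root sends the points along a shortest-path tree to all agents at distance less than $t=\tau(b)$. Each of them processes $t$ samples, and the sums return along the tree. This takes at most $4\tau(b)$ rounds, with $O(1)$ vectors per link per round. All other computations take place at the root.

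### B. Nested accelerated solver

For $\theta\ge\nu$, define

$$\Phi_\theta(z)=J(z)+\|x\|^2-\frac{\theta-\nu}{2}\|y\|^2,\qquad G_\theta=(\nabla_x\Phi_\theta,-\nabla_y\Phi_\theta).$$

The function $\Phi_\theta$ is $1$-strongly convex in $x$ and $\theta$-strongly concave in $y$. Hence $G_\theta$ is continuous and strongly monotone, and is therefore a bijection.

A *task at level $\theta$* is a pair $(\bar z,r)$. Its *target* is the point $z^*$ with

$$G_\theta(z^*)=G_\theta(\bar z)-r.\tag{3}$$

Since the residual $r$ is given, solving a task requires only gradient differences.

> **Algorithm 1: Refinement $\mathcal S^\eta(\bar z,r)$ of a level-$\theta$ procedure $\mathcal S$, for $0<\eta\le1$**
>
> 1. Set $z=\bar z$ and $b=(600/\eta)^2\min\{\theta,1\}^{-\beta}$.
> 2. Repeat $\lceil25\log(2/\eta)\rceil$ times:
>    - Form an estimate $\hat g$ of $G_\theta(z)-G_\theta(\bar z)$, using $\mathrm{Diff}(z,\bar z,b)$ in place of $\nabla J(z)-\nabla J(\bar z)$.
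>    - Replace $z$ by $\mathcal S(z,r+\hat g)$.
> 3. Return $z$.

The solver at level $\theta$ runs an accelerated proximal-point method whose steps are tasks at level $R\theta$.

> **Algorithm 2: $\mathrm{Solve}_\theta(\bar z,r)$**
>
> 1. If $\theta\ge1$, return $\mathcal S^{1/2}(\bar z,r)$, where $\mathcal S(z,r)=z-\frac19(r^x,r^y/\theta)$.
> 2. Otherwise set $p=(R-1)\theta$, $\eta=R^{-3/2}/100$, $N=\lceil4\sqrt R\log(32R)\rceil$ and $y^0=u^0=\bar y$.
> 3. For $j=0,\dots,N$:
>    - $v^j=y^j+(u^j-y^j)/(\sqrt R+1)$;
>    - $(x^{j+1},y^{j+1})=\mathrm{Solve}^\eta_{R\theta}\big(\bar z,\ r+(0,p(\bar y-v^j))\big)$;
>    - $u^{j+1}=y^j+\sqrt R\,(y^{j+1}-y^j)$.
> 4. Return $(x^{N+1},y^{N+1})$.

Well-conditioned levels are called often and use small neighborhoods. Poorly conditioned levels use large neighborhoods and are called rarely.

### C. Multiscale gradient estimator

The outer iteration needs estimates $g_i$ of $\nabla J(z_i)$. Set $\eta_0=1/400$ and

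$$n=\Big\lfloor\log_2\frac{\kappa^{(1-\beta)/2}\sigma}{\varepsilon}\Big\rfloor,\qquad w_\ell=(1+\min\{\ell,n-\ell\})^2,\qquad b_\ell=\kappa^\beta\Big(\frac{4\cdot2^\ell w_\ell}{\eta_0}\Big)^2$$

for $0\le\ell\le n$. For $i\ge1$, let $2^\ell$ be the largest power of two dividing $i$. The estimator is

$$g_i=\begin{cases}\mathrm{Grad}(z_i,B),&\text{if }2^n\text{ divides }i,\\ g_{i-2^\ell}+\mathrm{Diff}(z_i,z_{i-2^\ell},b_\ell),&\text{otherwise.}\end{cases}\tag{4}$$

### D. Decentralized accelerated minimax algorithm

> **Algorithm 3**
>
> 1. Set $I=\lceil C\Delta/\varepsilon^2\rceil$, $B=C\kappa\sigma^2/\varepsilon^2$ and $B'=(28\kappa\sigma/\varepsilon)^2$, with $C$ a large absolute constant.
> 2. For $i=0,\dots,I-1$, compute $g_i$ by (4) and set $z_{i+1}=\mathrm{Solve}^{\eta_0}_\nu\big(z_i,(g_i^x,-g_i^y)\big)$.
> 3. Draw $\iota$ uniformly from $\{0,\dots,I-1\}$ and compute $g=\mathrm{Grad}(z_\iota,B')$.
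> 4. Output $\hat z=\mathrm{Solve}_\nu^{\eta_1}\big(z_\iota,(g^x,-g^y)\big)$, where $\eta_1=\kappa^{-3/2}$.

The output is held by the root. One final broadcast suffices if all agents need it.

## III. Theoretical results

### A. Assumptions

**Assumption 1 (Cost function).** The function $J(x,\cdot)$ is $\nu$-strongly concave for every $x$, and the initial point satisfies

$$\big[P(x_0)-P^\star\big]+\big[P(x_0)-J(x_0,y_0)\big]\le\Delta.$$

**Assumption 2 (Expected smoothness).** For all $z,z'$,

$$\mathbb E\|\nabla Q(z;\xi)-\nabla Q(z';\xi)\|^2\le L^2\|z-z'\|^2.$$

**Assumption 3 (Gradient noise).** The samples are i.i.d. across agents and time. For all $z$, we have $\mathbb E\nabla Q(z;\xi)=\nabla J(z)$ and $\mathbb E\|\nabla Q(z;\xi)-\nabla J(z)\|^2\le\sigma^2$.

The next assumption is used only where it is named.

**Assumption 4 (Concave samples).** For every $x$ and $\xi$, the function $Q(x,\cdot\,;\xi)$ is concave with $L$-Lipschitz gradient.

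**Networks.** Let $d\ge1$ be real.

- A graph has *growth at least $d$* if some root satisfies $V_o(t)\ge\min\{K,c_Gt^d\}$ for all $t$.
- It has *growth at most $d$* if $V_k(t)\le C_Gt^d$ for all $k$ and $t$.
- It has *dimension $d$* if both conditions hold.

The constants $c_G,C_G>0$ are fixed while $K$ varies. Every connected graph has growth at least $1$. A $d$-dimensional grid or torus with equal sides has dimension $d$. Hypercubes, expander families and complete graphs have growth at least $3$.

**Algorithms.** In the lower bounds, an agent may query any point and any of its samples, fresh or previously used, once per round. It receives the value and gradient of $Q$. Messages, memory, other computations and shared randomness are unrestricted. Let $T^\star$ be the least number of rounds in which some algorithm lets a designated agent output $\hat x$ with

$$\mathbb E\|\nabla P(\hat x)\|^2\le\varepsilon^2\tag{5}$$

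on every problem satisfying Assumptions 1–3, for all $d_1,d_2$.

**Accuracy.** For a large absolute constant $C_0$, we assume

$$\frac\sigma\varepsilon\ge C_0\kappa,\qquad \frac{L\Delta}{\varepsilon^2}\ge C_0\max\Big\{\kappa^6,\frac{\kappa\sigma}{\varepsilon}\Big\}.\tag{6}$$

For fixed positive $L,\nu,\sigma,\Delta$, this holds for all small $\varepsilon$. It does not restrict $K$ or the graph.

### B. Fundamental metric

Both batch exponents can be analyzed at once. In the normalization $L=1$, define

$$\rho_\theta(z,z')^2=\begin{cases}\|z-z'\|_\theta^2,&\beta=2,\\ \|z-z'\|_\theta^2+\mathbb E\|\nabla_yQ(z;\xi)-\nabla_yQ(z';\xi)\|^2,&\beta=1.\end{cases}$$

In both cases $\rho_\theta$ is a metric. The algorithm never evaluates it.

**Lemma 1 (Metric properties).** *Let Assumptions 1–3 hold, together with Assumption 4 if $\beta=1$. For $\theta\ge\nu$:*

*(a) We have $\|z-z'\|_\theta\le\rho_\theta(z,z')$ and $\rho_\theta\le\rho_{R\theta}\le\sqrt R\,\rho_\theta$. If $\theta\ge1$ or $y=y'$, then $\rho_\theta(z,z')\le\sqrt2\,\|z-z'\|_\theta$.*

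*(b) We have $\langle G_\theta(z)-G_\theta(z'),z-z'\rangle\ge\|z-z'\|_\theta^2$ and $\rho_\theta(z,z')\le3\|G_\theta(z)-G_\theta(z')\|_{\theta*}$.*

*(c) The error $e$ of $\mathrm{Diff}(z,z',b)$ satisfies $\mathbb E\|e\|_{\theta*}^2\le\min\{\theta,1\}^{-\beta}\rho_\theta(z,z')^2/b$.*

**Lemma 2 (Nested solver).** *Under the same assumptions, every task at level $\theta$ with target $z^*$ satisfies*

$$[\![\rho_\theta(\mathrm{Solve}_\theta^\eta(\bar z,r),z^*)]\!]\le\eta\,\rho_\theta(\bar z,z^*),\qquad 0<\eta\le1.\tag{7}$$

*With $A=C\sqrt R\log^2R$, one call of $\mathrm{Solve}_\nu$ takes at most*

$$S=CR^3A\sum_{j\ge0:\ R^j\le\kappa}A^j\,\tau\big((\kappa/R^j)^\beta\big)\tag{8}$$

*rounds.*

*Proof of Lemmas 1 and 2.* See Appendix A.

### C. Main result

Write $\omega(\kappa)=\exp\big(C\sqrt{\log(2\kappa)}\,\log\log(16\kappa)\big)=\kappa^{o(1)}$.

**Theorem 1 (Upper bounds).** *Let Assumptions 1–3 and (6) hold. The output of Algorithm 3 satisfies*

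$$\mathbb E\big(\|\nabla_xJ(\hat z)\|+\kappa\|\nabla_yJ(\hat z)\|\big)^2\le\varepsilon^2\tag{9}$$

*in each of the following cases.*

*(a) Suppose the graph has growth at least $d$. With $\beta=2$ and a suitable $R$, the number of rounds is at most*

$$C\,\frac{L\Delta}{\varepsilon^2}\Big(\Gamma+\frac{\kappa^{3/2}\sigma}{K\varepsilon}\Big),\qquad \Gamma=\begin{cases}\kappa\log^3(\sigma/\varepsilon),&d=1,\\ \kappa^{2/(d+1)},&1<d<3,\\ \sqrt\kappa\,\omega(\kappa),&d\ge3.\end{cases}$$

*(b) Suppose Assumption 4 also holds. On every connected graph, with $\beta=1$ and a suitable $R$, the number of rounds is at most*

$$C\,\frac{L\Delta}{\varepsilon^2}\Big(\sqrt\kappa\,\big[\omega(\kappa)+\log^3(\sigma/\varepsilon)\big]+\frac{\kappa\sigma}{K\varepsilon}\Big).$$

*Proof.* See Appendix B.

Strong concavity gives $\|\nabla P(x)\|\le\|\nabla_xJ(x,y)\|+\kappa\|\nabla_yJ(x,y)\|$. Thus (9) implies (5), as well as the game-stationarity criterion of [1].

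**Theorem 2 (Lower bound).** *Let (6) hold, and let $\kappa$ exceed a large absolute constant. On every connected graph,*

$$T^\star\ge c\,\frac{L\Delta}{\varepsilon^2}\Big(\sqrt\kappa+\min_k\tau_k(\kappa^2)+\frac{\kappa^{3/2}\sigma}{K\varepsilon}\Big).$$

*The bound holds even if every sample loss is $L$-smooth. The $\sqrt\kappa$ term holds with exact gradients, and hence also under Assumption 4.*

*Proof.* See Appendix C.

**Theorem 3 (Main result).** *Under the conditions of Theorem 2, a graph of dimension $1<d<3$ has*

$$T^\star\asymp\frac{L\Delta}{\varepsilon^2}\Big(\kappa^{2/(d+1)}+\frac{\kappa^{3/2}\sigma}{K\varepsilon}\Big).$$

*For dimension $d=1$, this holds up to a factor $\log^3(\sigma/\varepsilon)$ in the first term. For growth at least $3$, it holds with first term $\sqrt\kappa$, up to a factor $\omega(\kappa)$ in that term.*

*Proof.* Growth at most $d$ gives $\tau_k(\kappa^2)\ge(\kappa^2/C_G)^{1/(d+1)}$ for all $k$. Combine Theorems 1(a) and 2. ∎

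We note four consequences, under the same conditions.

1) **Rings do not permit acceleration.** For every $K$, a ring needs $\Omega(\kappa L\Delta/\varepsilon^2)$ rounds. This equals the exact-gradient rate for the larger PL class [8], [9].

2) **The dimension sets the limit of linear speedup.** Up to the factors in Theorem 3, adding agents helps until $K$ reaches $\sqrt\kappa\,\sigma/\varepsilon$ on rings, $\kappa^{5/6}\sigma/\varepsilon$ on square grids, and $\kappa\sigma/\varepsilon$ on cubic grids.

3) **The order of the spectral gap does not determine the rate.** A ring of length $s$ and a cubic torus of side $s$ both have gap $\Theta(s^{-2})$. For $s\ge\kappa\sigma/\varepsilon$, their optimal exponents of $\kappa$ are $1$ and $1/2$.

4) **The algorithm extends to heterogeneous data.** Suppose each agent has its own loss, with the bounds of Assumptions 2 and 3 relative to its own mean, and the average cost satisfies Assumption 1. Let Grad and Diff draw equally from all agents. The analysis for $\beta=2$ then holds with $\tau(b)$ replaced by $D_G+\lceil b/K\rceil$, where $D_G\ge1$ bounds the diameter. It gives Theorem 1(a) with $\Gamma=D_G\sqrt\kappa\,\omega(\kappa)$. We do not claim that this heterogeneous bound is optimal.

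## IV. Conclusions

With i.i.d. data and concavity only in expectation, the optimal exponent of $\kappa$ in the $\varepsilon^{-2}$ term is $\max\{1/2,\,2/(d+1)\}$ on a network of dimension $d$. With smooth concave samples it is $1/2$ on every connected graph.

The factors $\omega(\kappa)$ and $\log^3(\sigma/\varepsilon)$ remain between our upper and lower bounds, and the bounds need not match on graphs with irregular growth. We have not proved optimality of the $1/K$ term in Theorem 1(b). Our upper bounds require strong concavity and do not cover general PL costs.

## Appendix

### A. Analysis of the nested solver

We take $L=1$ in Appendices A and B. This rescaling preserves $\kappa$, $\sigma/\varepsilon$ and $L\Delta/\varepsilon^2$. Every call uses fresh samples, so its guarantee holds conditionally on its inputs.

**Proof of Lemma 1.** Part (a) follows from the definitions and Assumption 2.

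For (b), write $\Phi=\Phi_\theta$ and $H=\langle G_\theta(z)-G_\theta(z'),z-z'\rangle$. Then

$$\begin{aligned}H={}&\big[\Phi(x',y)-\Phi(z)-\langle\nabla_x\Phi(z),x'-x\rangle\big]+\big[\Phi(x,y')-\Phi(z')-\langle\nabla_x\Phi(z'),x-x'\rangle\big]\\&+\big[\Phi(z)+\langle\nabla_y\Phi(z),y'-y\rangle-\Phi(x,y')\big]+\big[\Phi(z')+\langle\nabla_y\Phi(z'),y-y'\rangle-\Phi(x',y)\big].\end{aligned}$$

Each of the first two brackets is at least $\frac12\|x-x'\|^2$. Each of the last two is at least $\frac\theta2\|y-y'\|^2$. Hence $H\ge\|z-z'\|_\theta^2$, and Cauchy–Schwarz gives $\sqrt H\le\|G_\theta(z)-G_\theta(z')\|_{\theta*}$. This proves (b) for $\beta=2$.

Under Assumption 4, the standard inequality for smooth concave functions, averaged over $\xi$, gives

$$\mathbb E\|\nabla_yQ(x,y;\xi)-\nabla_yQ(x,y';\xi)\|^2\le2\big[J(x,y)+\langle\nabla_yJ(x,y),y'-y\rangle-J(x,y')\big].\tag{10}$$

The right side is at most twice the third bracket, hence at most $2H$. Changing $x$ to $x'$ adds at most $\|x-x'\|\le\sqrt H$ in root mean square. Therefore $\rho_\theta^2\le H+(1+\sqrt2)^2H\le9H$.

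For (c), put $\bar\theta=\min\{\theta,1\}$. Independence gives

$$\mathbb E\|e\|^2\le\|z-z'\|^2/b\le\|z-z'\|_\theta^2/(\bar\theta b).$$

For $\beta=2$, use $\|e\|_{\theta*}^2\le\|e\|^2/\bar\theta$. For $\beta=1$, use the display for $e^x$, and use $\mathbb E\|e^y\|^2\le\mathbb E\|\nabla_yQ(z;\xi)-\nabla_yQ(z';\xi)\|^2/b$ for $e^y$. ∎

**Proof of Lemma 2.** Call a procedure $\mathcal S$ *contractive* if $[\![\rho_\theta(\mathcal S(\bar z,r),z^*)]\!]\le0.95\,\rho_\theta(\bar z,z^*)$ for every task.

*Step 1: the refinement of a contractive procedure satisfies (7).* Let $z^j$ be the iterates of Algorithm 1, let $D_j=[\![\rho_\theta(z^j,z^*)]\!]$, and let $e^j$ be the error of $\hat g$. The task passed to $\mathcal S$ has a target $\tilde z^j$ with $G_\theta(\tilde z^j)=G_\theta(z^*)-e^j$. By Lemma 1(b) and (c),

$$[\![\rho_\theta(\tilde z^j,z^*)]\!]\le\frac{\eta}{200}[\![\rho_\theta(z^j,\bar z)]\!]\le\frac\eta{200}(D_j+D_0).$$

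The triangle inequality yields

$$D_{j+1}\le0.95D_j+\frac\eta{100}(D_j+D_0)\le0.96D_j+\frac\eta{100}D_0.$$

Thus $D_j\le(0.96^j+\eta/4)D_0$, which is at most $\eta D_0$ at termination.

It remains to show that every $\mathrm{Solve}_\theta$ is contractive. We use induction on the recursion depth.

*Step 2: the case $\theta\ge1$.* Here $G_\theta$ is $3$-Lipschitz from $\|\cdot\|_\theta$ to $\|\cdot\|_{\theta*}$. The step in line 1 of Algorithm 2 therefore multiplies $\|z-z^*\|_\theta^2$ by at most $1-\frac29+\frac9{81}=\frac89<0.95^2$.

The batch size at this level does not depend on $\beta$. So Step 1 applies with the metric $\|\cdot\|_\theta$ and gives the factor $1/2$ in that norm. By Lemma 1(a), the factor in $\rho_\theta$ is at most $\sqrt2/2$. The call takes $O(1)$ rounds.

*Step 3: the subproblems for $\theta<1$.* Put $\theta'=R\theta$ and $\delta=\rho_\theta(\bar z,z^*)/\sqrt\theta$. Note that $\delta\ge\|\bar y-y^*\|$. Let $z(v)$ be the target of the level-$\theta'$ task $(\bar z,r+(0,p(\bar y-v)))$. Since $G_{\theta'}(z)=G_\theta(z)+(0,py)$,

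$$G_\theta(z(v))+\big(0,p(y(v)-v)\big)=G_\theta(z^*).\tag{11}$$

In particular, $z(y^*)=z^*$. Lemma 1 gives

$$\rho_{\theta'}(z(v),z^*)\le3\sqrt{\theta'}\,\|v-y^*\|,\qquad\rho_{\theta'}(\bar z,z^*)\le\sqrt{\theta'}\,\delta.\tag{12}$$

By induction and Step 1, the point $z^{j+1}=(x^{j+1},y^{j+1})$ in Algorithm 2 satisfies

$$[\![\rho_{\theta'}(z^{j+1},z(v^j))]\!]\le\eta\sqrt{\theta'}\,\big(\delta+3[\![\,\|v^j-y^*\|\,]\!]\big).\tag{13}$$

Add a linear function to $\Phi_\theta$ so that its saddle point is $z^*$, and call the result $\tilde\Phi$. The function $-\min_x\tilde\Phi(x,\cdot)$ is $\theta$-strongly convex. Its Moreau envelope

$$F(v)=\min_y\Big\{-\min_x\tilde\Phi(x,y)+\frac p2\|y-v\|^2\Big\}$$

is $p$-smooth and $\mu$-strongly convex, where $\mu=\theta p/(\theta+p)=p/R$. It is minimized at $y^*$, with value $F^*$. By (11), $y(v)=v-\nabla F(v)/p$.

*Step 4: stability of acceleration.* We use the usual potential for Nesterov's method,

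$$W(y,u)^2=\frac2\mu\big(F(y)-F^*\big)+\|u-y^*\|^2.$$

Consider an exact step $y^+=y(v)$, $u^+=y+\sqrt R(y^+-y)$. Translate so that $y^*=0$. Put $q=R^{-1/2}$, $g=\nabla F(v)$ and $m=(1-q)u+qv$. The definition of $v$ gives $u^+=m-qg/\mu$ and $qm=(1-q)(v-y)+qv$. Moreover,

$$\begin{aligned}F(y^+)&\le(1-q)\big[F(y)+\langle g,v-y\rangle\big]+q\Big[F^*+\langle g,v\rangle-\frac\mu2\|v\|^2\Big]-\frac{\|g\|^2}{2p},\\ \frac\mu2\|u^+\|^2&\le\frac\mu2\big[(1-q)\|u\|^2+q\|v\|^2\big]-q\langle g,m\rangle+\frac{\|g\|^2}{2p}.\end{aligned}$$

Adding these inequalities gives $W(y^+,u^+)^2\le(1-q)W(y,u)^2$.

Since $\|\nabla F\|^2\le2p(F-F^*)$, the function $\sqrt{2(F-F^*)/\mu}$ is $\sqrt R$-Lipschitz. An error $e$ in $y^+$ changes $u^+$ by $\sqrt R\,e$, so it changes $W$ by at most $\sqrt{2R}\,\|e\|$. Also $\|v-y^*\|\le W(y,u)$, because $v$ is a convex combination of $y$ and $u$.

Set $W_j=[\![W(y^j,u^j)]\!]$. Then $W_0\le\sqrt{R+1}\,\delta$, and (13) gives

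$$W_{j+1}\le\Big(1-\frac q2\Big)W_j+\sqrt{2R}\,\eta(\delta+3W_j)\le\Big(1-\frac q4\Big)W_j+\sqrt{2R}\,\eta\delta.$$

Consequently,

$$W_N\le\frac{\sqrt{R+1}}{32R}\,\delta+4\sqrt2\,R\eta\delta\le\frac{\delta}{8\sqrt R}.$$

By (12) and (13),

$$[\![\rho_\theta(z^{N+1},z^*)]\!]\le\sqrt{R\theta}\,\big(3W_N+\eta(\delta+3W_N)\big)\le\tfrac12\sqrt\theta\,\delta.$$

So $\mathrm{Solve}_\theta$ is contractive.

*Step 5: cost.* Let $S(\theta)$ be the number of rounds used by $\mathrm{Solve}_\theta$. For $\theta<1$, the refinements in Algorithm 2 make at most $A$ calls to $\mathrm{Solve}_{R\theta}$ and at most $A$ calls to Diff. These batches have size at most $CR^3\theta^{-\beta}$. Hence

$$S(\theta)\le A\big[S(R\theta)+CR^3\tau(\theta^{-\beta})\big].$$

Unrolling from $\theta=1/\kappa$ gives (8). ∎

### B. Proof of Theorem 1

Write $\rho=\rho_\nu$. For a random sequence, put $[\![X]\!]_I=(\sum_{i<I}\mathbb EX_i^2)^{1/2}$. Let $z_i^*$ be the saddle point of $J(x,y)+\|x-x_i\|^2$, so that $G_\nu(z_i^*)=(2x_i,0)$. Define

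$$p_i=\rho(z_i,z_i^*),\quad q_i=\rho(z_{i+1},z_i^*),\quad s_i=\|x_i-x_i^*\|,\quad E_i=\|g_i-\nabla J(z_i)\|_{\nu*}.$$

All of these have finite second moments, by induction using Lemmas 1 and 2.

**Step 1: the gradient estimator.** Unroll (4). The error of $g_i$ consists of one Grad error and at most one Diff error from each level $\ell<n$. The Grad error has mean square at most $\kappa\sigma^2/B$ in the norm $\|\cdot\|_{\nu*}$.

A level-$\ell$ error created at time $i$ enters only $g_i,\dots,g_{i+2^\ell-1}$. By Lemma 1(c), its mean square is at most

$$\frac{\kappa^\beta2^\ell}{b_\ell}\sum_{j=i-2^\ell}^{i-1}\mathbb E\rho(z_j,z_{j+1})^2.$$

For fixed $\ell$, these summation intervals are disjoint. Also $\rho(z_j,z_{j+1})\le p_j+q_j$. Level $\ell$ therefore contributes at most $\frac{\eta_0}{4w_\ell}[\![p+q]\!]_I$ to $[\![E]\!]_I$. Since $\sum_\ell1/w_\ell<4$,

$$[\![E]\!]_I\le\sigma\sqrt{\kappa I/B}+\eta_0\big([\![p]\!]_I+[\![q]\!]_I\big).\tag{14}$$

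**Step 2: the outer iteration.** By Lemma 1(b), the target of the $i$th task is within distance $3E_i$ of $z_i^*$. Thus (7) gives $[\![q]\!]_I\le\eta_0[\![p]\!]_I+6[\![E]\!]_I$. Substituting (14) and $\eta_0=1/400$,

$$[\![q]\!]_I\le\tfrac1{52}[\![p]\!]_I+7\sigma\sqrt{\kappa I/B}.\tag{15}$$

Let $M(w)=\min_x\{P(x)+\|x-w\|^2\}$, so that $P^\star\le M\le P$. Using $x_i^*$ as a trial point gives $M(x_{i+1})\le M(x_i)-s_i^2+q_i^2$. Summing over $i$ yields $[\![s]\!]_I\le\sqrt\Delta+[\![q]\!]_I$.

Lemma 1(b) also gives $\rho(z_i^*,z_{i+1}^*)\le6\|x_{i+1}-x_i\|\le6(q_i+s_i)$. Hence $p_{i+1}\le7q_i+6s_i$, and

$$[\![p]\!]_I\le p_0+6\sqrt\Delta+13[\![q]\!]_I.\tag{16}$$

To bound $p_0$, let $y^\circ$ maximize $J(x_0,\cdot)$. Strong concavity, together with (10) when $\beta=1$, shows that for every $y$,

$$\rho\big((x_0,y),(x_0,y^\circ)\big)^2\le4\big[P(x_0)-J(x_0,y)\big].$$

Strong convexity in $x$ gives $J(x_0,y_0^*)\ge M(x_0)+s_0^2/2$. It follows that $P(x_0)-J(x_0,y_0^*)\le\Delta$ and $s_0^2\le2\Delta$. Pass from $z_0$ to $z_0^*$ through $(x_0,y^\circ)$ and $(x_0,y_0^*)$. Each of the three segments has length at most $2\sqrt\Delta$, so $p_0\le6\sqrt\Delta$.

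Now (15) and (16) give $[\![p]\!]_I\lesssim\sqrt\Delta+\sigma\sqrt{\kappa I/B}$. The choices of $I$ and $B$ ensure that

$$[\![p_\iota]\!]=[\![p]\!]_I/\sqrt I\le\varepsilon/8.$$

**Step 3: the output.** Let $e=g-\nabla J(z_\iota)$, and let $\tilde z$ be the target of the last task. By (3),

$$\nabla_xJ(\tilde z)=2(x_\iota-\tilde x)-e^x,\qquad\nabla_yJ(\tilde z)=-e^y.$$

The distance $\tilde p=\rho(z_\iota,\tilde z)$ is at most $p_\iota+3\sqrt\kappa\,\|e\|$. By (7),

$$[\![\,\|\hat z-\tilde z\|\,]\!]\le\sqrt\kappa\,\eta_1[\![\tilde p]\!]=[\![\tilde p]\!]/\kappa.$$

Therefore

$$[\![\,\|\nabla_xJ(\hat z)\|+\kappa\|\nabla_yJ(\hat z)\|\,]\!]\le4[\![\tilde p]\!]+2\kappa[\![\,\|e\|\,]\!]\le4[\![p_\iota]\!]+\frac{14\kappa\sigma}{\sqrt{B'}}\le\varepsilon.$$

This proves (9).

**Step 4: counting rounds.** In case (a), put $\alpha=1/(1+\min\{d,3\})$. In case (b), put $\alpha=1/2$. The growth condition, or connectedness in case (b), gives

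$$\tau(b)\lesssim b^\alpha+b/K\qquad(b\ge1).$$

*Solver.* Take $R$ larger than an absolute constant $R_0$, so that $A\le R/2$. By (8),

$$S\lesssim R^3A\Big[\kappa^{\alpha\beta}\sum_{j:\ R^j\le\kappa}\big(AR^{-\alpha\beta}\big)^j+\frac{\kappa^\beta}K\Big].$$

In case (a) with $d<3$, we have $\alpha\beta>1/2$. Choose a constant $R$ with $A\le R^{\alpha\beta}/2$. Then $S\lesssim\kappa^{2/(d+1)}+\kappa^2/K$.

In the other cases, $\alpha\beta=1/2$. Choose $R=R_0e^{\sqrt{\log\kappa}}$. The sum then has indices $j\le\sqrt{\log\kappa}$ and ratio $C\log^2R$, so $S\lesssim\omega(\kappa)(\sqrt\kappa+\kappa^\beta/K)$.

Since $\omega(\kappa)\lesssim\sqrt\kappa$ and $\sigma/\varepsilon\ge\kappa$, the part of $S$ proportional to $1/K$ is always $O(\kappa^{(\beta+1)/2}\sigma/(K\varepsilon))$. Each call of $\mathrm{Solve}_\nu^{\eta_0}$ takes $O(S)$ rounds.

*Estimator.* Level $\ell$ is used at most $I/2^\ell$ times. Grad is used at most $1+I/2^n$ times, and $B\asymp b_n$. Apart from the first Grad call, the cost per outer iteration is at most a constant times

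$$\sum_{\ell=0}^n\frac{\tau(b_\ell)}{2^\ell}\lesssim\kappa^{\alpha\beta}\sum_{\ell=0}^nw_\ell^{2\alpha}2^{(2\alpha-1)\ell}+\frac{\kappa^\beta}K\sum_{\ell=0}^n2^\ell w_\ell^2.$$

The first sum on the right is $O(1)$ if $\alpha<1/2$, and is $O(\log^3(\sigma/\varepsilon))$ if $\alpha=1/2$. The second sum is $O(2^n)$, so it contributes $O(\kappa^{(\beta+1)/2}\sigma/(K\varepsilon))$.

*One-time costs.* The first Grad call and lines 3–4 of Algorithm 3 take at most a constant times

$$\frac{\kappa\sigma}\varepsilon+\frac{\kappa^2\sigma^2}{K\varepsilon^2}+\log(2\kappa)\,(S+\kappa^5)$$

rounds. By (6), this is $O\big(IS+I\kappa\sigma/(K\varepsilon)\big)$. Multiplying the per-iteration costs by $I\asymp L\Delta/\varepsilon^2$ completes the proof. ∎

### C. Proof of Theorem 2

#### 1) Common ingredients

We may take $z_0=0$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. On $\mathbb R^D$, let $\psi(w)=w/\sqrt{1+\|w\|^2}$. This map and its first two derivatives are bounded independently of $D$. Put $\varepsilon_1=10\varepsilon$.

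All hidden vectors below have independent entries, uniform on $\{\pm D^{-1/2}\}$. For such a vector $u$ and a fixed $v$, Hoeffding's inequality gives

$$\Pr\big(|\langle u,v\rangle|\ge s\big)\le2\exp\big(-Ds^2/(2\|v\|^2)\big).\tag{17}$$

We choose $D$ last, as large as needed.

Both constructions compare the true run with an auxiliary run that uses truncated losses. If the truncated and true losses agree near every query of the auxiliary run, the two runs coincide, by induction over rounds.

**Lemma 3.** *Let $\|u\|=1$ and $a(w)=\langle u,\psi(w)\rangle$. If $a(w)\le1/4$ and $\chi\ge1$, then $\|w-\chi\nabla a(w)\|\ge1/4$.*

*Proof.* Put $s=\sqrt{1+\|w\|^2}$ and $g=w-\chi\nabla a$. Since $\nabla a=(u-a\psi)/s$,

$$\langle g,u\rangle=sa-\chi(1-a^2)/s,\qquad\langle g,w\rangle=\|w\|^2-\chi a/s^2.$$

Suppose $\|w\|\le1$. If $a\ge0$, then $-\langle g,u\rangle\ge\frac{15}{16\sqrt2}-\frac{\sqrt2}4>\frac14$. If $a<0$, then $-\langle g,u\rangle\ge(|a|+1-a^2)/s\ge1/\sqrt2$.

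Suppose $\|w\|>1$. If $a\le0$, then $\langle g,w\rangle\ge\|w\|^2$. Otherwise take $v=w-\frac{a}{s(1-a^2)}u$. Then

$$\langle g,v\rangle=\|w\|^2-\frac{a^2}{1-a^2}\ge\|w\|^2-\frac1{15},\qquad\|v\|\le\|w\|+\frac4{15},$$

so $\|g\|\ge14/19$. ∎

#### 2) The sampling obstruction

For a small absolute constant $c_1$, we show that

$$T^\star\gtrsim\frac{\kappa L\Delta}{\sqrt b\,\varepsilon^2}\,\min_k\tau_k(b)\qquad\text{for all integers }\ \kappa^2\le b\le c_1\kappa\sigma^2/\varepsilon^2.\tag{18}$$

By (6), this range contains $\lceil\kappa^2\rceil$, and that choice gives the second term of Theorem 2. The largest admissible $b$ gives the third term, because $\tau_k(b)\ge b/K$.

**A chain.** Take hidden vectors $u_1,\dots,u_m$. For $w\in(\mathbb R^D)^m$, put $a_0=1$, $a_i=\langle u_i,\psi(w_i)\rangle$, and

$$f(w)=\frac12\|w\|^2-\sum_{i=1}^m\Psi(a_{i-1})(1+a_i).$$

Then $f(0)=-1$, $\|\nabla f(0)\|=1$ and $f\ge-2m$. Each block occurs in at most two summands, so $f$ is $O(1)$-smooth.

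If $a_m<1/4$, let $i$ be the first index with $a_i<1/4$. Then $\nabla_{w_i}f=w_i-\chi\nabla a_i$ for some $\chi\ge\Psi(a_{i-1})=1$. Lemma 3 gives

$$a_m<1/4\quad\Longrightarrow\quad\|\nabla f(w)\|\ge1/4.\tag{19}$$

**The samples.** Let $b$ divide $D$, and split the $D$ coordinates into $b$ equal groups. Let $\xi$ be uniform on $\{1,\dots,b\}$. Let $u_i^\xi$ agree with $u_i$ on group $\xi$ and vanish elsewhere. Then $bu_i^\xi-u_i$ has mean zero over $\xi$ and squared norm $b-1$. Define

$$\Theta_i=1-\Psi\Big(\sum_{l\ge i}(16a_l-1)_+^2\Big),\qquad f(w;\xi)=f(w)-\sum_{i=1}^m\Psi(a_{i-1})\,\Theta_i\,\langle bu_i^\xi-u_i,\psi(w_i)\rangle.$$

As a function of $a$, the sum inside $\Theta_i$ has a $512$-Lipschitz gradient. That gradient has norm at most $16$ wherever the sum is at most $1/4$. Thus $\Theta_i$ has a bounded Lipschitz gradient in $w$, with absolute constants.

The $i$th noise term is supported where $a_{i-1}\ge1/8$ and $a_l\le3/32$ for all $l\ge i$. These closed sets are pairwise disjoint, so near any point at most one noise term is nonzero. Hence there is an absolute constant $C_1\ge1$ such that:

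- $f$ is $C_1$-smooth;
- each $f(\cdot\,;\xi)$ is $C_1\sqrt b$-smooth;
- $\|\nabla f(w;\xi)-\nabla f(w)\|\le C_1\sqrt b$ for all $w$ and $\xi$.

Suppose $a_l(w)<1/16$ for all $l\ge i$. Near $w$, the terms with index above $i$ vanish, and the two terms with index $i$ add up to

$$-\Psi(a_{i-1})\big(1+b\langle u_i^\xi,\psi(w_i)\rangle\big).$$

The indices $l\ge i$ also drop out of all earlier gates $\Theta$. Let $f^{(i)}(\cdot\,;\xi)$ be the function obtained by making these simplifications everywhere. It depends only on $u_1,\dots,u_{i-1}$ and $u_i^\xi$.

**The minimax problem.** Set

$$\ell=\frac{L\kappa}{16C_1\sqrt b},\qquad\gamma=\sqrt{\kappa/8},\qquad\hat f(w;\xi)=\frac{\varepsilon_1^2}\ell\,f(\ell w/\varepsilon_1;\xi),$$

and define

$$Q(x,y;\xi)=\hat f(y/\gamma;\xi)-\frac L8\|x-y/\gamma\|^2.$$

Both terms are $L/2$-smooth. The gradient noise is at most $\varepsilon_1C_1\sqrt b/\gamma$, which is at most $\sigma$ when $c_1$ is small. Since $b\ge\kappa^2$, the mean function $\hat f$ is $L/16$-smooth. Therefore $J$ is strongly concave in $y$ with modulus at least $L/(8\gamma^2)=\nu$.

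We have $P\ge\hat f\ge-2m\varepsilon_1^2/\ell$ and $J(0,0)=-\varepsilon_1^2/\ell$. Strong concavity gives $P(0)\le J(0,0)+4\varepsilon_1^2/L\le0$. Thus Assumption 1 holds with

$$m=\Big\lfloor\frac{\Delta\ell}{3\varepsilon_1^2}\Big\rfloor\asymp\frac{\kappa L\Delta}{\sqrt b\,\varepsilon^2},$$

and (6) ensures that $m\ge2$.

At the maximizer $w=y/\gamma$, we have $\nabla P(x)=\frac L4(w-x)=\nabla\hat f(w)$. Hence $\|\nabla\hat f(x)\|\le\frac54\|\nabla P(x)\|$. By (19),

$$a_m(\ell x/\varepsilon_1)<1/4\quad\Longrightarrow\quad\|\nabla P(x)\|\ge2\varepsilon.\tag{20}$$

**Information flow.** Let $t$ be the largest integer such that $tV_k(t)\le b/1024$ for every $k$. Since $\kappa$ is large, $t\ge1$. Maximality gives $\min_k\tau_k(b)\le1024(t+1)\le2048t$.

Consider an algorithm that uses at most $(m-1)t$ rounds. Divide the rounds into phases of length $t$. In the auxiliary run, answer the queries of phase $i$ using $f^{(i)}$. Fix the algorithm's randomness and all sample values.

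At the start of phase $i$, every agent's state depends only on $u_1,\dots,u_{i-1}$. A query of agent $k$ in that phase can be influenced by at most $tV_k(t)$ queries from the same phase, since messages travel one edge per round. Expose those queries in time order. Given $u_1,\dots,u_{i-1}$, they reveal at most $b/1024$ adaptively chosen groups of $u_i$. Conditionally on what they reveal, all other entries of $u_i,\dots,u_m$ remain independent uniform signs.

At the queried point $w=\ell y/(\varepsilon_1\gamma)$, the revealed groups contribute at most $1/32$ to $a_i$, by Cauchy–Schwarz. By (17), the remaining contribution is below $1/32$, except with probability $2e^{-D/2048}$. The same bound applies to each $a_l$ with $l>i$. It also applies to $a_m$ at the rescaled output, which is independent of $u_m$.

The number of these events does not depend on $D$. For large $D$, they all hold with probability at least $1/2$. In that case the two runs coincide, and (20) gives $\|\nabla P(\hat x)\|\ge2\varepsilon$. Averaging over the hidden vectors, some fixed instance has $\mathbb E\|\nabla P(\hat x)\|^2\ge2\varepsilon^2$. This proves (18).

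#### 3) The exact-gradient obstruction

The rate $\sqrt\kappa\,L\Delta/\varepsilon^2$ is known for sequential methods [5]–[7]. We prove the version needed here, which allows $K$ parallel randomized queries per round.

**The instance.** Let $h$ be the convex function with $h(0)=0$ and $h'(t)=\min\{t_+,100\}$. Take blocks $x_i,y_{ij}\in\mathbb R^D$ and hidden vectors $u_i,u_{ij}$, for $i\le m$ and $j\le n$. With $\varrho=C_2n^{3/2}$ for a large absolute constant $C_2$, put

$$\pi(v)=v\Big[1-\Psi\Big(\frac{\|v\|^2}{8\varrho^2}\Big)\Big],\qquad a_0=1,\qquad a_i=\langle u_i,\psi(x_i)\rangle,\qquad s_{ij}=\frac{\langle u_{ij},\pi(y_{ij})\rangle}{\sqrt n}.$$

The map $\pi$ is the identity on the ball of radius $\varrho$ and has norm at most $\sqrt2\varrho$. Its first derivative is $O(1)$ and its second derivative is $O(1/\varrho)$. Define

$$\mathcal E_i=h\big(100\Psi(a_{i-1})-1-s_{i1}\big)+\frac1n\sum_{j<n}h\big(n(s_{ij}-s_{i,j+1})-1\big)+h(s_{in}+a_i-2),$$

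$$\bar J(x,y)=\frac12\|x\|^2-\sum_{i=1}^m\mathcal E_i-\frac{\|y\|^2}{2n^2},\qquad\bar P(x)=\max_y\bar J(x,y).$$

Call each $h$-term a *link*. Every link is $O(1)$-smooth, and every block occurs in at most two links. So $\bar J$ is $C_3$-smooth for an absolute constant $C_3$.

Each $\mathcal E_i$ is convex in $s$, with partial derivatives bounded by $100$. Composition with $\pi$ adds negative curvature of at most $O(1/(\varrho\sqrt n))$, which is below $1/(2n^2)$ for large $C_2$. Hence $\bar J$ is $1/(2n^2)$-strongly concave in $y$.

Finally, $\bar P(x)\ge\bar J(x,0)\ge-5000m$, $\bar P(0)\le0$ and $\bar J(0,0)\ge-5000$. The gap in Assumption 1 is therefore at most $10^4m$.

**The primal gradient.** Fix $i$ and drop it from the subscripts of $s$. Let $\phi_0,\dots,\phi_n\in[0,100]$ be the values of $h'$ in the successive links of $\mathcal E_i$. If $\pi$ is replaced by the identity, the maximizer has $y_{ij}=\sqrt n\,s_ju_{ij}$, with

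$$\phi_{j-1}-\phi_j=s_j/n.\tag{21}$$

This gives $\|y_{ij}\|\le100n^{3/2}<\varrho$. The same point is therefore critical for $\bar J(x,\cdot)$, and so it is the true maximizer.

We claim that $\Psi(a_{i-1})=1$ implies $\phi_n\ge1$. Suppose instead that $\phi_n<1$, and put $M_j=\max\{s_j,1+\phi_j\}$. Then $M_n\le4$.

If $j\ge2$ and $M_j<30$, then (21) gives $1+\phi_{j-1}\le(1+1/n)M_j<60$. That link is therefore not saturated, so $s_{j-1}\le s_j+(1+\phi_{j-1})/n$. It follows that $M_{j-1}\le(1+2/n)M_j$.

By induction, $M_1\le4e^2<30$. Then (21) gives $\phi_0<60$, whereas $\phi_0=h'(99-s_1)\ge69$. This contradiction proves the claim.

By Danskin's theorem, $\nabla_{x_i}\bar P=x_i-\chi\nabla a_i$ with $\chi\ge\phi_n$. Applying Lemma 3 at the first index with $a_i<1/4$ shows that

$$a_m<1/4\quad\Longrightarrow\quad\|\nabla\bar P(x)\|\ge1/4.\tag{22}$$

**Information flow.** Order the $m(n+1)$ blocks as $y_{11},\dots,y_{1n},x_1,y_{21},\dots,x_m$. Link $t$ involves only blocks $t-1$ and $t$. Call an $x$-block *small* if $a_i<1/16$, and a $y$-block *small* if $|s_{ij}|\le1/(4n)$. A link between two small blocks vanishes near the queried point.

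In round $t$ of the auxiliary run, delete all links after the $t$th. The queries of that round are independent of the hidden vectors in positions $t,t+1,\dots$. If the algorithm uses fewer than $m(n+1)$ rounds, its output is also independent of $u_m$.

The bounds on $\psi$ and $\pi$ do not depend on $D$. By (17) and a union bound, for large $D$ the following holds with probability at least $1/2$: in every round $t$, every query has small blocks in positions $t,t+1,\dots$, and the output has $a_m<1/16$. On this event the two runs coincide and (22) applies.

**Scaling.** Put $\ell=L/C_3$ and

$$Q(z;\xi)=J(z)=\frac{\varepsilon_1^2}\ell\,\bar J(\ell z/\varepsilon_1),\qquad n=\Big\lfloor\sqrt{\frac\kappa{2C_3}}\Big\rfloor,\qquad m=\Big\lfloor\frac{\Delta\ell}{10^4\varepsilon_1^2}\Big\rfloor.$$

The conditions of Theorem 2 give $m,n\ge1$, and Assumptions 1–4 hold. With fewer than $m(n+1)$ rounds, some fixed instance has

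$$\mathbb E\|\nabla P(\hat x)\|^2\ge\tfrac12(\varepsilon_1/4)^2>\varepsilon^2.$$

Therefore $T^\star\ge m(n+1)\gtrsim\sqrt\kappa\,L\Delta/\varepsilon^2$.

The maximum of the three lower bounds is at least one third of their sum, which proves Theorem 2. ∎
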